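\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\eps}{\epsilon}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf \large A Short Proof of Error Control for Two-Level Thresholding, with a Correction for Dense Signals}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two-Level Thresholding (Jeng, 2013) divides independent $p$-values into signal, indistinguishable, and noise subsets. Its main theorem asserts, under a sparse or a dense signal condition, that with high probability the first subset contains no noise and the last contains a vanishing fraction of the signals. We give a short proof based on a counting inequality and Doob's maximal inequality. It gives finite-sample bounds and needs no consistency theory for the estimated signal proportion. We prove the first assertion with no condition on the signals, and the second under the original sparse condition. Under the original dense condition the second assertion is false in general. For a fixed signal distribution $G$, it holds for all vanishing tolerance levels exactly when the signal proportion $n^{-C}$ has $C>0$ and $G(1/2)=1$. Once a truncation is removed from the proportion estimator, the same proof covers the dense case whenever $\inf_t (1-G(t))/(1-t)=0$, which includes every concave $G$ satisfying the original condition.
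\end{abstract}

\vspace{0.1in} {\bf Keywords}: Two-Level Thresholding; False negative control; False positive control; Martingale; Signal proportion.

\bigskip

\section{Introduction} \label{sec:intro}

When many hypotheses are ranked by their $p$-values, the weaker signals are scattered among the noise. A follow-up study therefore benefits from two cut-off points, one with only signals before it and one with almost no signals after it. \citet{Jeng13} proposed the Two-Level Thresholding (TLT) procedure to choose both from the data.

In this paper, we give a short proof of the main guarantee for TLT, Theorem 3.1 of \citet{Jeng13}, and correct its dense case. Let $S_0$ and $S_1$ index the noise and the signals, with $m=|S_0|$, $s=|S_1|\ge 1$, $n=m+s$ and $\pi=s/n$. The $p$-values are independent, and
\begin{equation} \label{model}
P_i \sim U \quad (i\in S_0), \qquad P_i\sim G \quad (i\in S_1),
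\end{equation}
where $U$ is uniform on $[0,1]$ and $G$ is a continuous distribution function on $[0,1]$ with $G(t)>t$ on $(0,1)$. Write $p_{(1)}<\cdots<p_{(n)}$ for the ordered values, and $n_0(d)$ and $n_1(d)$ for the numbers of noise and signal values among the first $d$. TLT returns two ranks $\hat d_*\le \hat d_{**}$. The theorem asserts that, as $n\to\infty$,
\begin{equation} \label{FP}
P(n_0(\hat d_*)>0)\to 0
\end{equation}
and
\begin{equation} \label{FN}
P\left(n_1(\hat d_{**})/s<1-\eps\right)\to 0 \qquad \text{for every } \eps>0.
\end{equation}

The original argument has two parts. The first is a lemma stating that the estimated proportion satisfies $(1-\eps)\pi\le\hat\pi\le\pi$ with high probability. It is taken without proof from \citet{MR06}, who calibrate their estimator by Jaeschke's limit law for the standardized empirical process. The second part evaluates the beta law of the $j$-th smallest noise $p$-value at the index where TLT stops. That law holds for fixed $j$, whereas the stopping index depends on the same $p$-values, so this step needs a further argument.

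False negative control was developed further by \citet{JDLT16} and \citet{JZT19}. The latter is the closest to our work. It treats the same rule with beta medians as critical values, and it compares these with a linear sequence, as we do. Its Theorem 2.2 uses concentration of order statistics, and it assumes a consistent proportion estimator and an almost sure bound on the amount of noise ranked before the last signal. \citet{JH20} and \citet{JHSL23} study a different threshold for dependent Gaussian statistics. They estimate the number of missed signals by replacing the noise count with its mean, which is also the idea behind our counting step. When $s$ is unknown, they too use a consistent estimator.

Our proof bypasses consistency. We express both the proportion estimate and the stopping rule through one statistic, the estimate of $m$ due to \citet{SS82} and \citet{Storey02}. This gives a deterministic comparison between the point where TLT stops and any fixed point. One maximal inequality then controls the noise, wherever TLT stops. The martingale involved is classical; see \citet{STS04} and \citet{LN12} for martingale arguments in false discovery rate control, and \citet{GR26} for recent work on minima of Storey's estimator.

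Section \ref{sec:control} defines the procedure and states the error bounds. Section \ref{sec:dense} shows why the dense case has to be corrected. Section \ref{sec:discussion} contains further remarks, and all proofs are in the Appendix.

\section{Error Control of The Two Thresholds} \label{sec:control}

In this section we first recall TLT and then state its properties. Let $n\ge5$ and $c_n=\sqrt{2\log\log n}$. The signal proportion is estimated by
\begin{equation} \label{pihat}
\hat\pi=\max_{1<i\le K}\frac{i/n-p_{(i)}-c_n\sqrt{p_{(i)}(1-p_{(i)})/n}}{1-p_{(i)}}.
\end{equation}
\citet{Jeng13} maximizes over $i<n/2$, so that $K=\lceil n/2\rceil-1$. We call this the {\it truncated} estimator. \citet{MR06} maximize over the whole unit interval, which corresponds to $K=n$. We call this the {\it full} estimator. Our proof treats the two together.

Since $\hat\pi n$ is used as a rank, we read it as the integer $\hat s=\max\{0,\lfloor\hat\pi n\rfloor\}$, and we put $\hat m=n-\hat s\ge1$ and $p_{(0)}=0$. Given tolerance levels $\alpha_n,\beta_n>0$, the thresholds are
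\[
\hat d_*=\max\{i\ge 0: p_{(i)}<\alpha_n/\hat m\}
\]
and
\[
\hat d_{**}=\begin{cases}
\hat d_*, & \hat s\le \hat d_*,\\
\hat s+\min\{1\le j\le \hat m: p_{(\hat s+j)}\le F_{(j)}^{-1}(\beta_n)\}, & \text{otherwise},
\end{cases}
\]
where $F_{(j)}$ is the distribution function of Beta$(j,\hat m-j+1)$. If the search finds no $j$, it ends at $\hat d_{**}=n$.

Define
\[
R(t)=\#\{i:P_i\le t\}, \qquad h(t)=\frac{1-G(t)}{1-t}, \qquad \FN=s-n_1(\hat d_{**}).
\]
Our first result bounds both errors at every sample size.

\begin{thm} \label{thm:finite}
Assume model (\ref{model}), $\alpha_n\le1$ and $\beta_n\le 1/2$. For either estimator,
\begin{equation} \label{FPbound}
P(n_0(\hat d_*)>0)\le 2\alpha_n+4/c_n,
\end{equation}
and the term $4/c_n$ can be dropped for the truncated estimator. Moreover, for every $\tau\in(0,1)$,
\begin{equation} \label{FNbound}
E\left(\frac{\FN}{s}\right)\le h(\tau)+\frac{c_n+4}{s}\sqrt{\frac{n\tau}{1-\tau}}+\frac2s+P(R(\tau)>K).
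\end{equation}
\end{thm}

The idea is as follows. The statistic $A(t)=(n-R(t))/(1-t)$ has a noise part, which is a martingale with mean $m$, and a signal part, which counts the signals beyond $t$. Up to a penalty, $\hat m$ is the minimum of $A$, and TLT cannot stop until $A$ has fallen to about $\hat m$. So at the stopping point $A$ is not much larger than $A(\tau)$. The noise part hardly moves on $[0,\tau]$, so TLT misses hardly more signals than the signal part of $A(\tau)$, whose mean is $sh(\tau)$.

Now let $\pi=n^{-C}$, in the sense that $s/n^{1-C}\to1$. \citet{Jeng13} assumes either the dense condition
\begin{equation} \label{dense}
C\in[0,1/2) \quad\text{and}\quad \inf_{0<t<1}G'(t)=0,
\end{equation}
or the sparse condition
\begin{equation} \label{sparse}
C\in[1/2,1) \quad\text{and}\quad \frac{\log G^{-1}(q)}{\log n}\to -r \ \text{ for all } q\in(0,1), \text{ where } r>2C-1.
\end{equation}
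As in \citet{MR06}, $G$ is fixed in the dense case and depends on $n$ in the sparse case. The requirement on $G'$ is the purity condition of \citet{GW04}. The main theorem follows from Theorem \ref{thm:finite} by choosing $\tau$.

\begin{thm} \label{thm:main}
Assume model (\ref{model}), $\alpha_n\to0$, and $\beta_n\le1/2$ for large $n$. Then (\ref{FP}) holds for either estimator. If $\pi=n^{-C}$, then (\ref{FN}) holds in each of the following cases.
\begin{enumerate}
\item[(i)] Either estimator is used, and (\ref{sparse}) holds.
\item[(ii)] The truncated estimator is used, $C\in(0,1/2)$, $G$ is fixed, and $G(1/2)=1$.
\item[(iii)] The full estimator is used, $C\in[0,1/2)$, $G$ is fixed, and $\inf_{0<t<1}h(t)=0$. This includes every concave $G$ satisfying (\ref{dense}).
\end{enumerate}
\end{thm}

Theorem \ref{thm:main} contains the original false positive claim and the whole of the original sparse case. It also relaxes $\beta_n\to0$ to $\beta_n\le1/2$. In the dense case it differs from the original statement, for the reason given next.

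\section{Limits of The Dense Case} \label{sec:dense}

In this section we show that condition (\ref{dense}) does not imply (\ref{FN}). These counterexamples play no part in the proofs of Theorems \ref{thm:finite} and \ref{thm:main}.

\begin{thm} \label{thm:false}
Assume model (\ref{model}) with $G$ fixed, $\pi=n^{-C}$, $C\in[0,1/2)$ and $\alpha_n\to0$. Then (\ref{FN}) fails in each of the following cases.
\begin{enumerate}
\item[(a)] The truncated estimator is used, $\beta_n=1/(2\log\log n)$, and either $C=0$ or $G(1/2)<1$.
\item[(b)] The truncated estimator is used, $\beta_n=1/\log n$, $C>0$, $G<1$ on $(0,1)$, and $\inf_{0<t<1}h(t)=0$.
\item[(c)] The full estimator is used, $\beta_n=1/(2\log\log n)$, $C=0$, $G=1/2$ on $[1/8,1/4]$, and $h=2/3$ on $[1/2,1)$.
\end{enumerate}
\end{thm}

Part (a) is the converse of case (ii). Thus, among the models admitted by (\ref{dense}) or (\ref{sparse}), cases (i) and (ii) are exactly those in which the original procedure satisfies (\ref{FN}) for all $\alpha_n,\beta_n\to0$.

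Part (b) shows that the failure also occurs at the level $\beta_n=1/\log n$ suggested by \citet{Jeng13}, and for ordinary alternatives. Examples are $G(t)=2t-t^2$ and one-sided tests of a fixed normal shift. Both are concave and pure, so case (iii) restores (\ref{FN}) for them when the truncation is removed.

The distributions in (c) are pure and can be chosen smooth. Hence the condition on $h$ in case (iii) cannot be replaced by purity alone.

\section{Further Discussion} \label{sec:discussion}

The proof of Theorem \ref{thm:finite} uses the signal $p$-values only through their marginal law. Its bounds therefore remain valid when the signals depend arbitrarily on one another and on the noise, provided that the noise $p$-values are independent and there are no ties.

The value of $c_n$ matters little. Theorem \ref{thm:finite} holds for any $c_n>0$, and Theorem \ref{thm:main} holds whenever $c_n\to\infty$ and $c_n=n^{o(1)}$. At no point does $\hat\pi$ have to be a lower confidence bound for $\pi$, which is why no extreme value theory is needed.

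\section*{Appendix: Proofs}

We first fix notation and record two classical facts. For $0\le t<1$ and $k=0,1$, let
\[
A_k(t)=\frac{\#\{i\in S_k:P_i>t\}}{1-t}, \qquad A=A_0+A_1, \qquad b(t)=c_n\sqrt{\frac{nt}{1-t}}.
\]
Since $A(p_{(i)})=(n-i)/(1-p_{(i)})$, definition (\ref{pihat}) reads
\begin{equation} \label{mhat}
n(1-\hat\pi)=\min_{1<i\le K}\{A(p_{(i)})+b(p_{(i)})\}, \qquad \hat m=\min\{n,\lceil n(1-\hat\pi)\rceil\}.
\end{equation}

\begin{lemma} \label{lem}
(a) For $\tau\in(0,1)$, the variable $D_\tau=\sup_{t\le\tau}|A_0(t)-m|$ satisfies $ED_\tau\le2\sqrt{m\tau/(1-\tau)}$.

(b) If $\beta\le1/2$ and $1\le j\le\hat m$, then $F_{(j)}^{-1}(\beta)\le j/\hat m$.
\end{lemma}

\noindent{\it Proof.} (a) A uniform variable known to exceed $t$ exceeds $u>t$ with probability $(1-u)/(1-t)$. Hence $A_0$ is a right-continuous martingale with mean $m$, and $\mathrm{Var}\,A_0(\tau)=m\tau/(1-\tau)$. Doob's $L^2$ inequality gives $ED_\tau^2\le4\,\mathrm{Var}\,A_0(\tau)$.

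(b) The Beta$(j,N-j+1)$ distribution function at $t$ equals $P(\Bin(N,t)\ge j)$. At $t=j/N$ this is at least $1/2$, because the mean of a binomial law is a median whenever it is an integer \citep{JS68}. \qed

\noindent{\bf Proof of Theorem \ref{thm:finite}}

We begin with (\ref{FNbound}). Put $T=p_{(\hat d_{**})}$ and $j=\hat d_{**}-\hat s\ge0$. Then $\hat mT\le j+1$. Indeed, $\hat mT<\alpha_n\le 1$ if $\hat s\le\hat d_*$; $\hat mT\le j$ by Lemma \ref{lem}(b) if the search succeeds; and $j=\hat m$ if it fails. So the number of $p$-values above $T$ is $\hat m-j\le(1-T)\hat m+1$. Exactly $(1-T)A_0(T)$ of them are noise, and therefore
\begin{equation} \label{count}
\FN\le(1-T)\{\hat m-A_0(T)\}+1.
\end{equation}

Suppose that $R(\tau)\le K$. Then
\begin{equation} \label{compare}
\hat m\le A(\tau)+b(\tau)+1.
\end{equation}
If $R(\tau)\ge2$, this follows by taking $i=R(\tau)$ in (\ref{mhat}), since $p_{(i)}\le\tau$. If $R(\tau)\le1$, it follows from $A(\tau)\ge n-1$. When $T\le\tau$, we have $A_0(\tau)-A_0(T)\le2D_\tau$, so (\ref{count}) and (\ref{compare}) give
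\[
\FN\le A_1(\tau)+2D_\tau+b(\tau)+2.
\]
When $T>\tau$ the same bound holds, because then $\FN\le A_1(\tau)$. On the remaining event $R(\tau)>K$, use $\FN\le s$. Taking expectations, with $EA_1(\tau)=sh(\tau)$ and Lemma \ref{lem}(a), proves (\ref{FNbound}).

For (\ref{FPbound}) we may assume $m\ge1$. If $\hat m\ge m/2$, a false positive requires a noise $p$-value below $2\alpha_n/m$. By the union bound,
\[
P(n_0(\hat d_*)>0)\le2\alpha_n+P(\hat m<m/2).
\]
For the truncated estimator, $\hat m\ge n-K>n/2$ by (\ref{mhat}), and the last term is zero. For the full estimator, define $\tau$ by $\tau/(1-\tau)=m/c_n^2$. Then $b\ge m$ on $[\tau,1)$ and $A\ge m-D_\tau$ on $[0,\tau]$, so $\hat m\ge m-D_\tau$ by (\ref{mhat}). Markov's inequality gives $P(\hat m<m/2)\le2ED_\tau/m\le4/c_n$. \qed

\noindent{\bf Proof of Theorem \ref{thm:main}}

Claim (\ref{FP}) follows from (\ref{FPbound}). By Markov's inequality, (\ref{FN}) follows once (\ref{FNbound}) shows that $E(\FN/s)\to0$.

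In case (i), take $\tau=n^{-\rho}$ with $2C-1<\rho<r$. For each $q<1$ we have $G^{-1}(q)\le\tau$ for large $n$, so $h(\tau)\to0$. The second term of (\ref{FNbound}) is $O(c_nn^{(2C-1-\rho)/2})=o(1)$, and $2/s\to0$. The last term is at most $2ER(\tau)/n\le2(\tau+\pi)\to0$.

In cases (ii) and (iii), keep $\tau$ fixed, with $\tau<1/2$ in (ii). The second and third terms vanish because $C<1/2$. The last term vanishes in (ii) because $R(\tau)/n\to\tau$ in probability, and it is zero in (iii). Hence $\limsup E(\FN/s)\le h(\tau)$. This is made arbitrarily small by letting $\tau\uparrow1/2$ in (ii), and by hypothesis in (iii). Finally, a concave $G$ has $1-G(t)\le G'(t)(1-t)$, so (\ref{dense}) implies $\inf h=0$. \qed

\noindent{\bf Proof of Theorem \ref{thm:false}}

It suffices to find a fixed $t_1\in(0,1)$ with $G(t_1)<1$ and $P(\hat d_{**}\le R(t_1))\to1$, since then $n_1(\hat d_{**})/s\le G(t_1)+o_p(1)$. Note that $\hat d_*\le R(\alpha_n)\le R(t_1)$ for large $n$.

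We use a deterministic criterion for stopping. For every $t\in(0,1)$,
\begin{equation} \label{stop}
\hat m-A(t)\ge\sqrt{\frac{nt}{\beta_n(1-t)}} \quad\Longrightarrow\quad \hat d_{**}\le\max\{\hat d_*,R(t)\}.
\end{equation}
To see this, put $j=R(t)-\hat s\le\hat m$. The premise gives
\[
j=\hat mt+(1-t)\{\hat m-A(t)\}\ge\hat mt+\sqrt{nt(1-t)/\beta_n}>0.
\]
For the realized values of $\hat m$ and $j$, the number $F_{(j)}(t)$ is the upper tail of $\Bin(\hat m,t)$ at $j$. By Chebyshev's inequality it is at most $\beta_n$. Thus $p_{(\hat s+j)}\le t\le F_{(j)}^{-1}(\beta_n)$, which proves (\ref{stop}).

Let $i^*$ attain the minimum in (\ref{mhat}). If $\beta_n=1/c_n^2$, as in (a) and (c), then
\begin{equation} \label{argmin}
\hat d_{**}\le\max\{\hat d_*,i^*\}.
\end{equation}
For $\hat\pi\ge0$, this is (\ref{stop}) at $t=p_{(i^*)}$, where $\hat m-A(t)\ge b(t)$. For $\hat\pi<0$, we have $\hat s=0$ and $\hat d_{**}=\hat d_*$.

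(a) If $C=0$, choose $t_1$ with $G(t_1)=3/4$. Otherwise choose $t_1>1/2$ with $G(t_1)<1$. In both cases $R(t_1)>n/2>i^*$ with probability tending to one, and (\ref{argmin}) applies.

(b) Let $\kappa=\min_{t\le3/5}h(t)\in(0,1]$, and choose $t_1$ with $h(t_1)<\kappa$. Necessarily $t_1>3/5$. The empirical distribution function of $k$ independent, identically distributed observations has uniform error $O_p(k^{-1/2})$, so
\[
A(t)=m+sh(t)+O_p(\sqrt n) \qquad\text{uniformly on } [0,t_1].
\]
Also $p_{(K)}\le3/5$ with probability tending to one. By (\ref{mhat}),
\[
\hat m-A(t_1)\ge s\{\kappa-h(t_1)\}-O_p(\sqrt n).
\]
Since $s/\sqrt{n\log n}\to\infty$, the premise of (\ref{stop}) holds at $t_1$ with probability tending to one.

(c) Given that it exceeds $1/2$, every $p$-value is uniform on $(1/2,1)$. So $A$ is a martingale on $[1/2,1)$ with mean $m+2s/3$. Define $\tau$ by $\tau/(1-\tau)=n/c_n^2$. Then $b\ge n$ on $[\tau,1)$, and $\mathrm{Var}\,A(\tau)\le n/(1-\tau)=o(n^2)$. Doob's inequality on $[1/2,\tau]$ now gives
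\[
\inf_{1/2\le t<1}\{A(t)+b(t)\}\ge m+2s/3-o_p(n).
\]
On the other hand, taking $i=R(1/8)$ in (\ref{mhat}) shows that, with probability tending to one, the minimum there is at most
\[
A(1/8)+b(1/8)=m+4s/7+o_p(n).
\]
As $4/7<2/3$ and $s/n\to1$, we get $P(i^*\le R(1/2))\to1$. By (\ref{argmin}) we may take $t_1=1/2$, where $G(t_1)=2/3$. \qed

\end{document}
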